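\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\PO}{\mathbb{P}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Ti}{\mathcal{T}_i}
\newcommand{\EPS}{\mathcal{E}}
\newcommand{\Hopt}{\mathcal{H}}
\newcommand{\Ropt}{\mathcal{R}}
\newcommand{\Lopt}{\mathcal{L}}
\newcommand{\NOR}{{\boldsymbol n}}
\newcommand{\average}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

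\begin{document}

\title[Sharp convergence rate of OSM for IPH]{The sharp convergence rate of
an optimized Schwarz method for a hybridizable discontinuous Galerkin
discretization on arbitrary partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimized Schwarz methods (OSM) solve discretized elliptic problems by
exchanging Robin data between subdomains. For the hybridizable interior
penalty discretization of $(\eta-\Delta)u=f$, the known many subdomain
estimate rests on the coercivity of each local problem. It gives no rate for
the Poisson equation if a subdomain is floating, and it is not sharp for
large $\eta$. We show that the iteration is governed instead by the smallest
eigenvalue $\theta$ of the scaled global Schur complement. Consider any
$\eta\ge0$, any degree $k\geq1$ and any partition of a shape-regular
simplicial mesh, with the usual sufficiently large penalty. Then the
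worst-case number of iterations that halves the error in the Robin data is
of exact order $\max\{1/p,p/\theta\}$, where $p\in(0,1]$ is the scaled Robin
parameter. For quasi-uniform meshes of size $h$ and regular subdomains of
size $H$ we determine the order of $\theta$. The best parameter then needs
on the order of $k/\sqrt{hH}$ iterations for $\eta=0$, and
$kh^{-1/2}\eta^{-1/4}$ iterations for $H^{-2}\le\eta\le k^4h^{-2}$. In this
setting the estimate is also sharp for the spectral radius, provided that
$k$ is bounded or $h\sqrt{1+\eta}$ is small.
\end{abstract}

\maketitle

\section{Introduction}

When the heat equation is integrated by the backward Euler method with
time-step $\tau$, every step requires the solution of
\begin{equation}\label{eq:pde}
  (\eta-\Delta)u=f\quad\text{in }\Omega,\qquad
  u=0\quad\text{on }\partial\Omega,
\end{equation}
with $\eta=\tau^{-1}$. The steady problem corresponds to $\eta=0$. We
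discretize \eqref{eq:pde} by the hybridizable interior penalty (IPH) method
\cite{ewing,cockburn}, with mesh size $h$, polynomial degree $k$ and penalty
$\mu\sim k^2/h$, and we solve the linear system by a non-overlapping
optimized Schwarz method (OSM). Such methods go back to Lions \cite{lions},
and the choice of their Robin parameter is studied in \cite{ganderos}.

The OSM for IPH was analyzed by Gander and Hajian, for two subdomains in
\cite{GH15} and for many subdomains of size $H$ in \cite{GH18}. It has a
parameter $\gamma\in(\frac12,1]$, and we write $p=2\gamma-1$. According to
the main result of \cite{GH18}, Theorem~3.4, each iteration multiplies the
squared error in the Robin data by at most
\begin{equation}\label{eq:old}
  1-\frac{c\,p}{1+\mu p^2C(H,\eta)},\qquad
  C(H,\eta)=\begin{cases}H&\text{for non-floating subdomains},\\
  (\eta H)^{-1}&\text{for floating subdomains},\end{cases}
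\end{equation}
where the worst subdomain counts. A subdomain is called floating if it has
no face on $\partial\Omega$. This estimate has three limitations. With
floating subdomains it degenerates as $\eta\to0$. For large $\eta$ it is
pessimistic, and even the refined bounds of \cite[Section~3.3]{GH18} give
the factor $1-O(h)$ for $\gamma=1$ and $\eta=h^{-1}$, where
$1-O(\sqrt h)$ is observed \cite[Table~3]{GH18}. Finally, it is not
accompanied by a lower bound.

The picture is similar for low order finite elements. Qin and Xu
\cite{QX06} obtained the factor $1-O(h^{1/2}H^{-1/2})$, with examples
showing sharpness, but their constant deteriorates exponentially with the
number of layers of floating subdomains. The estimates in
\cite{QSX08,QX08} avoid this by using a positive zeroth-order term. Spectral
and condition number estimates can be found in \cite{XQ10,loisel}. The
general rates in \cite{CP22,pechstein} are for the damped iteration, and are
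quadratic in an inf-sup constant of the interface problem. Modified methods
can be faster, see for instance \cite{CXZ14} for two subdomains. Here we
leave the algorithm of \cite{GH18} unchanged and ask how fast it is.

Our answer is Theorem~\ref{thm:main}. Let $\theta$ be the smallest
eigenvalue of the global Schur complement, scaled by the penalty. For every
$\eta\ge0$ and every partition of a shape-regular mesh, the worst-case
number of iterations that halves the error in the Robin data is bounded
above and below by constant multiples of $\max\{1/p,p/\theta\}$. The
constants do not depend on the number, size or shape of the subdomains. The
lower bound extends to the spectral radius if $k$ is bounded or $k^2\theta$
is small. For regular decompositions, Corollary~\ref{cor:osm} gives the best
parameter and the iteration count in terms of $h$, $H$, $k$ and $\eta$, and
Table~\ref{tab:compare} compares the outcome with \eqref{eq:old}.

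With the best parameter the count is of order $\theta^{-1/2}$, even when
the local Schur complements are singular. The closest result of this type
that we know is due to Fran\c{c}a and Bento \cite{FB17}. They computed the
spectrum of over-relaxed ADMM for a consensus problem on a graph, and found
a square root gain over gradient descent. Linear convergence of distributed
ADMM when only the sum of the local functions is strongly convex is proved
in \cite{MJ18}. In our setting the spectrum is not explicit, and we bound
all powers of the iteration operator by means of a corrected energy.

Section~\ref{sec:iph} describes the discretization and the eigenvalue
$\theta$. The algorithm and its analysis are in Section~\ref{sec:osm}. In
Section~\ref{sec:num} we compare the theory with published iteration counts.
The finite element estimates are proved in Appendix~\ref{sec:app}.

\section{The IPH method}\label{sec:iph}

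We use the formulation of \cite{GH18}, but allow any dimension $d\ge2$ and
locally refined meshes.

\subsection{Notation}
Let $\Omega\subset\RE^d$ be a bounded, connected Lipschitz polytope, let
$\eta\ge0$ be a constant, and let $\Th$ be a conforming, shape-regular
simplicial mesh. The diameters of an element $K$ and of a face $e$ are $h_K$
and $h_e$. For $k\ge1$, the space $V_h$ consists of all functions whose
restriction to each $K$ lies in $\PO^k(K)$, the polynomials of degree at
most $k$. Gradients are taken element by element, and $\norm{\cdot}_D$ is
the $L^2(D)$ norm. On a face shared by $K_1$ and $K_2$, with outward normals
$\NOR_1$ and $\NOR_2$, we put
\[
  \jump{v}=v_1\NOR_1+v_2\NOR_2,\quad
  \average{\nabla v}=\tfrac12(\nabla v_1+\nabla v_2),\quad
  \jump{\nabla v}=\partial_{\NOR_1}v_1+\partial_{\NOR_2}v_2 .
\]
The penalty $\mu$ takes a constant value $\mu_e$ on each face. We assume
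throughout that, for fixed $\alpha_0,\alpha_1>0$ and $\nu\in(0,1)$,
\begin{equation}\label{eq:penalty}
  \alpha_0\frac{k^2}{h_e}\le\mu_e\le\alpha_1\frac{k^2}{h_e},\qquad
  \int_{\partial K}\mu^{-1}(\partial_\NOR v)^2\le\nu^2\norm{\nabla v}_K^2
  \quad\forall K\in\Th,\ v\in\PO^k(K).
\end{equation}
By the inverse trace inequality \cite{WH03}, the second condition follows
from the first if $\alpha_0$ is large enough. The constant penalty of
\cite{GH18} on a quasi-uniform mesh is a special case.

Unless we say otherwise, $c$ and $C$ are positive constants that depend only
on $d$, $\alpha_0$, $\alpha_1$, $\nu$ and the shape regularity of the mesh.
We write $x\asymp y$ for $cy\le x\le Cy$.

\subsection{Domain decomposition setting}
Split $\Th$ in any way into $N_s\ge2$ disjoint nonempty sets $\Ti$, and let
$\Omega_i$ be the interior of the union of the closed elements of $\Ti$. The
subdomains need not be connected or Lipschitz. Let $\Gamma_{ij}$ be the
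union of the faces between $\Ti$ and $\mathcal T_j$, and put
$\Gamma_i=\bigcup_{j\neq i}\Gamma_{ij}$ and $\Gamma=\bigcup_i\Gamma_i$. The
faces between two elements of $\Ti$ form the set $\EPS_i^0$. We write
$V_{h,i}$ for the restriction of $V_h$ to $\Omega_i$, and $\Lambda_i$ and
$\Lambda_h$ for the spaces of facewise polynomials of degree at most $k$ on
$\Gamma_i$ and $\Gamma$.

On the space of double-valued traces we use the inner product
\[
  X:=\prod_{i=1}^{N_s}\Lambda_i,\qquad
  \ip{\varphi}{\psi}:=\sum_i\int_{\Gamma_i}\mu\,\varphi_i\psi_i .
\]
A norm without subscript is the norm of $X$ or the induced operator norm.
The exchange operator, $(\Pi\varphi)_i=\varphi_j$ on $\Gamma_{ij}$,
satisfies $\Pi=\Pi^*=\Pi^{-1}$. Its eigenspaces $X_\pm$ for the eigenvalues
$\pm1$ are orthogonal and have the same dimension $N$. We write
$\varphi_\pm=\frac12(\varphi\pm\Pi\varphi)$ and identify $X_+$ with
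$\Lambda_h$.

The following assumption is needed only to express our results in terms of
$h$ and $H$.

\begin{definition}\label{def:regular}
A decomposition is \emph{regular} if $\Th$ is quasi-uniform with mesh size
$h$, and each $\overline{\Omega_i}$ is the image of a closed ball of radius
$H$ under a bi-Lipschitz map with constant $L$. In statements on regular
decompositions, constants may also depend on $\Omega$, $L$ and the
quasi-uniformity.
\end{definition}

\subsection{Hybridizable formulation}
For $u,v\in V_{h,i}$ and $\varphi\in\Lambda_i$ define
\begin{align*}
  a_i(u,v):={}&\int_{\Omega_i}(\eta uv+\nabla u\cdot\nabla v)
  +\int_{\partial\Omega_i}\big(\mu uv-v\,\partial_{\NOR_i}u
     -u\,\partial_{\NOR_i}v\big)\\
  &+\int_{\EPS_i^0}\Big(\frac\mu2\jump u\cdot\jump v
  -\average{\nabla u}\cdot\jump v-\average{\nabla v}\cdot\jump u
  -\frac1{2\mu}\jump{\nabla u}\jump{\nabla v}\Big),\\
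  a_{i\Gamma}(v,\varphi):={}&\int_{\Gamma_i}(\partial_{\NOR_i}v-\mu v)\varphi .
\end{align*}
The IPH solution $(u_h,\lambda_h)\in V_h\times\Lambda_h$, with
$u_i=u_h|_{\Omega_i}$, is determined by
\begin{gather}
  a_i(u_i,v)+a_{i\Gamma}(v,\lambda_h)=\int_{\Omega_i}fv
  \qquad\forall v\in V_{h,i},\label{eq:local}\\
  \lambda_h=\tfrac12(u_i-\mu^{-1}\partial_{\NOR_i}u_i)
  +\tfrac12(u_j-\mu^{-1}\partial_{\NOR_j}u_j)\quad\text{on }\Gamma_{ij}.
  \label{eq:cont}
\end{gather}
We check that the usual coercivity estimate is independent of the
partition. Extend $\varphi\in\Lambda_i$ by zero to $\partial\Omega_i$, and put
\begin{align*}
  b_i[v,\varphi]&:=a_i(v,v)+2a_{i\Gamma}(v,\varphi)+\int_{\Gamma_i}\mu\varphi^2,\\
  \norm{(v,\varphi)}_i^2&:=\eta\norm{v}_{\Omega_i}^2+\norm{\nabla v}_{\Omega_i}^2
  +\int_{\EPS_i^0}\frac\mu2|\jump v|^2+\int_{\partial\Omega_i}\mu(v-\varphi)^2 .
\end{align*}
Then
\begin{equation}\label{eq:bi}
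  b_i[v,\varphi]=\norm{(v,\varphi)}_i^2
  -\int_{\EPS_i^0}\Big(2\average{\nabla v}\cdot\jump v
  +\frac{\jump{\nabla v}^2}{2\mu}\Big)
  -2\int_{\partial\Omega_i}(v-\varphi)\,\partial_{\NOR_i}v .
\end{equation}
By Young's inequality, the integrand on $\EPS_i^0$ is at most
$\frac{\nu\mu}2|\jump v|^2+\frac1{\nu\mu}\sum_{l=1,2}(\partial_{\NOR_l}v_l)^2$.
Moreover,
$2(v-\varphi)\partial_{\NOR_i}v\le\nu\mu(v-\varphi)^2
+\frac1{\nu\mu}(\partial_{\NOR_i}v)^2$. Hence \eqref{eq:penalty} gives
\begin{equation}\label{eq:coerc}
  b_i[v,\varphi]\ge(1-\nu)\norm{(v,\varphi)}_i^2 .
\end{equation}
In particular $a_i$ is positive definite. We write
$E(u,\varphi):=\sum_i\norm{(u_i,\varphi_i)}_i^2$ for the total energy.

\subsection{Schur complement formulation}
For $\varphi_i\in\Lambda_i$, the discrete harmonic extension
$u_i=\Hopt_i\varphi_i$ is the minimizer of $b_i[\,\cdot\,,\varphi_i]$. It
solves \eqref{eq:local} with $f=0$ and trace $\varphi_i$. Define
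$S:X\to X$ by
\begin{equation}\label{eq:S}
  (S\varphi)_i:=\varphi_i-(u_i-\mu^{-1}\partial_{\NOR_i}u_i),
  \qquad u_i=\Hopt_i\varphi_i .
\end{equation}
Since $\ip{S\varphi}{\psi}=\ip{\varphi}{\psi}
-\sum_ia_i(\Hopt_i\varphi_i,\Hopt_i\psi_i)$, the operator $S$ is
self-adjoint and
$\ip{S\varphi}{\varphi}=\sum_i\min_vb_i[v,\varphi_i]$. Using
\eqref{eq:coerc}, and testing with $v=0$, we find
\begin{equation}\label{eq:Sbounds}
  (1-\nu)E(\Hopt\varphi,\varphi)\le\ip{S\varphi}{\varphi}\le\norm{\varphi}^2 .
\end{equation}
Thus $0\le S\le I$. The operator $S$ is singular if $\eta=0$ and some
subdomain is floating. We therefore work with
\begin{equation}\label{eq:theta}
  \theta:=\min_{0\ne\varphi\in X_+}\frac{\ip{S\varphi}{\varphi}}{\norm\varphi^2},
  \qquad
  \theta_-:=\min_{0\ne\varphi\in X_-}\frac{\ip{S\varphi}{\varphi}}{\norm\varphi^2}.
\end{equation}
In the matrix notation of \cite{GH18}, $\theta$ is the smallest eigenvalue
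of $A_\Gamma^{-1}S_\Gamma$, where $S_\Gamma$ is the assembled Schur
complement and $A_\Gamma$ is the interface mass matrix with weight $2\mu$.
If $\varphi\in X_+$ and $E(u,\varphi)=0$, then $u$ is constant and vanishes
on $\partial\Omega$, so that $\varphi=0$. Hence $0<\theta\le1$. The
continuous counterpart of $\theta$ is
\[
  \theta_*:=\inf_{w\in H^1_0(\Omega),\ w|_\Gamma\neq0}
  \frac{\norm{w}_\eta^2}{2\int_\Gamma\mu w^2},\qquad
  \norm{w}_\eta^2:=\norm{\nabla w}_\Omega^2+\eta\norm{w}_\Omega^2 .
\]

\begin{proposition}\label{prop:theta}
For every partition, $\theta_-\ge c\,\theta$ and
$\theta\asymp\min\{1,\theta_*\}$. For a regular decomposition,
\begin{equation}\label{eq:Theta}
  \theta\asymp\Theta:=\min\Big\{1,\ \frac{hH(1+\eta)}{k^2},\
  \frac{h\sqrt{1+\eta}}{k^2}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendices~\ref{app:compare} and~\ref{app:regular}.
\end{proof}

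\section{Optimized Schwarz method for IPH}\label{sec:osm}

\subsection{Definition of OSM}
In the method of \cite{GH15,GH18}, each subdomain keeps its own copy
$\lambda_i$ of $\lambda_h$, and \eqref{eq:cont} is split with a weight
$\gamma$.

\begin{algorithm}\label{algo}
Choose $\lambda^{(0)}\in X$. For $n\ge0$ let $u_i^{(n)}\in V_{h,i}$ satisfy
\[
  a_i(u_i^{(n)},v)+a_{i\Gamma}(v,\lambda_i^{(n)})=\int_{\Omega_i}fv
  \qquad\forall v\in V_{h,i},
\]
where for $n\ge1$ we also require on each $\Gamma_{ij}$ that
\[
  \gamma\lambda_i^{(n)}-\tfrac12\big(u_i-\mu^{-1}\partial_{\NOR_i}u_i\big)^{(n)}
  =(\gamma-1)\lambda_j^{(n-1)}
  +\tfrac12\big(u_j-\mu^{-1}\partial_{\NOR_j}u_j\big)^{(n-1)} .
\]
\end{algorithm}

The IPH solution is a fixed point. Let $p=2\gamma-1>0$. By \eqref{eq:S},
the errors $\varphi^{(n)}:=\lambda^{(n)}-\lambda_h$ satisfy
$(p+S)\varphi^{(n)}=\Pi(p-S)\varphi^{(n-1)}$. As $p+S$ is positive definite,
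the algorithm is well posed. The error in the Robin data is
$\Ropt\varphi^{(n)}$, where $\Ropt:=\frac12(p+S)$, and
\begin{equation}\label{eq:T}
  \Ropt\varphi^{(n)}=T\,\Ropt\varphi^{(n-1)},\qquad
  T:=\Pi(p-S)(p+S)^{-1}.
\end{equation}
This is the familiar Peaceman--Rachford form \cite{LM79} of a Robin
iteration. For constant $\mu$, the norm $\norm{\Ropt\,\cdot}$ is a multiple
of the one used in \cite[Theorem~3.4]{GH18}. We measure the speed of the
method by the spectral radius $\rho(T)$ and by the worst-case number of
iterations that halves the error,
\[
  n_*(\gamma):=\min\{n:\norm{T^n}\le\tfrac12\}.
\]

\subsection{Analysis of OSM}
We can now state the main result.

\begin{theorem}[Sharp convergence estimate]\label{thm:main}
Assume \eqref{eq:penalty}, let $\eta\ge0$ and $\frac12<\gamma\le1$, and
consider any partition of $\Th$. Put
\[
  \delta:=\min\Big\{2\gamma-1,\ \frac{\theta}{2\gamma-1}\Big\}.
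\]
\begin{enumerate}
\item[(i)] For every initial guess and every $n\ge0$,
\[
  \norm{\Ropt\varphi^{(n)}}^2\le\exp(1-c\,\delta n)\,\norm{\Ropt\varphi^{(0)}}^2 .
\]
In particular $\rho(T)\le1-c\,\delta$.
\item[(ii)] For every $n\ge0$ we have $\norm{T^n}\ge1-C\delta n$.
Consequently $n_*(\gamma)\asymp\delta^{-1}$.
\item[(iii)] We have $\rho(T)\ge1-Ck\delta$. If $k^2\theta\le c$, then
$\rho(T)\ge1-C\delta$.
\end{enumerate}
The constants are independent of $\gamma$, $\eta$, $k$, the mesh size, the
domain and the partition.
\end{theorem}

Optimizing over $\gamma$ leads to the following result.

\begin{corollary}[Optimized convergence rate]\label{cor:osm}
For every partition,
$\min_{1/2<\gamma\le1}n_*(\gamma)\asymp\theta^{-1/2}$. For a regular
decomposition and $\Theta$ as in \eqref{eq:Theta}, the choice
$\gamma_{\rm opt}=\frac12(1+\sqrt\Theta)$ gives
\[
  n_*(\gamma_{\rm opt})\asymp\Theta^{-1/2},\qquad
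  \rho(T)\le1-c\sqrt\Theta,
\]
and $n_*(\gamma)\ge c\,\Theta^{-1/2}$ for all $\gamma\in(\frac12,1]$. If in
addition $h\sqrt{1+\eta}\le c$, then $\rho(T)\ge1-C\sqrt\Theta$ for all these
$\gamma$.
\end{corollary}

We prove part (i) here, parts (ii) and (iii) in Section~\ref{sec:sharp}, and
the corollary in Section~\ref{sec:time}.

\smallskip
\emph{Proof of Theorem~\ref{thm:main}(i).}
Every $g\in X$ can be written as $g=p\varphi+q$ with $q=S\varphi$, and then
$Tg=\Pi(p\varphi-q)$. This gives the identities
\begin{gather}
  \norm{g}^2-\norm{Tg}^2=4p\ip{S\varphi}{\varphi},\label{eq:energy}\\
  (I-T)g=2(q_++p\varphi_-),\qquad (I+T)g=2(p\varphi_++q_-).\label{eq:pm}
\end{gather}
The first is the energy identity behind the proofs in \cite{lions,GH18}. It
shows that $\norm T\le1$. The energy lost in one step controls $\norm q^2$,
because $S^2\le S$. It does not control $p^2\norm\varphi^2$ if $S$ is
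singular. We shall see that these two quantities have the same sum over the
whole iteration, up to a term that is bounded by means of $\theta$ and
$\theta_-$. Correcting an energy whose dissipation is degenerate is the
basic idea of hypocoercivity \cite{villani}.

Let $\theta_0:=\min\{\theta,\theta_-\}$, which is positive by
Proposition~\ref{prop:theta}.

\begin{lemma}\label{lem:F}
The operators $I\pm T$ are invertible. The quadratic form
$F(g):=\ip{\Pi T(I-T^2)^{-1}g}{g}$ satisfies, for $g=(p+S)\varphi$,
\begin{gather}
  F(g)-F(Tg)=p^2\norm\varphi^2-\norm{S\varphi}^2,\label{eq:virial}\\
  F(g)\le\Big(\frac{p}{4\theta_0}+\frac1{2\sqrt{\theta_0}}\Big)\norm g^2 .
  \label{eq:Fbound}
\end{gather}
\end{lemma}
\begin{proof}
If $(I-T)g=0$, then $q_+=\varphi_-=0$ by \eqref{eq:pm}. Thus
$\varphi\in X_+$ and $\ip{S\varphi}{\varphi}=0$, so $\varphi=0$. The same
argument with $X_-$ applies to $I+T$.

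Since $\Pi T=(p-S)(p+S)^{-1}$ is self-adjoint, $T^*\Pi=\Pi T$. Therefore
$F(Tg)=\ip{\Pi T^3(I-T^2)^{-1}g}{g}$, and
\[
  F(g)-F(Tg)=\ip{\Pi Tg}{g}=\ip{p\varphi-q}{p\varphi+q},
\]
which is \eqref{eq:virial}.

For the upper bound we write $4F=G_++G_-$, where
\[
  G_\pm(g):=\ip{\pm\Pi(I\pm T)(I\mp T)^{-1}g}{g}.
\]
Define $\psi$ by $(p+S)\psi=2(I-T)^{-1}g$, and let $r=S\psi$. Then
\eqref{eq:pm} gives
\[
  g=r_++p\psi_-,\qquad (I+T)(I-T)^{-1}g=p\psi_++r_- .
\]
With $a^2:=\ip{S\psi_+}{\psi_+}$ and $b^2:=\ip{S\psi_-}{\psi_-}$, where
$a,b\geq0$, it follows that
\[
  G_+(g)=p\ip{S\psi}{\psi_+-\psi_-}=p(a^2-b^2).
\]
From $S\le I$ we get $b\le\norm{\psi_-}=\norm{g_-}/p$. From
$\norm{\psi_+}\le a/\sqrt{\theta_0}$ and the Cauchy--Schwarz inequality for
$S$ we get
\[
  a^2=\ip{g_+}{\psi_+}-\ip{S\psi_-}{\psi_+}
  \le a\big(\theta_0^{-1/2}\norm{g_+}+b\big).
\]
Hence
\[
  G_+(g)\le p\Big(\frac{\norm{g_+}^2}{\theta_0}
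  +\frac{2b\norm{g_+}}{\sqrt{\theta_0}}\Big)
  \le\frac p{\theta_0}\norm{g_+}^2+\frac2{\sqrt{\theta_0}}\norm{g_+}\norm{g_-}.
\]
Replacing $\Pi$ by $-\Pi$ turns $T$ into $-T$ and $G_+$ into $G_-$, and it
exchanges $X_+$ and $X_-$. So $G_-$ obeys the same bound with $g_+$ and
$g_-$ interchanged. Adding the two bounds and using
$2\norm{g_+}\norm{g_-}\le\norm g^2$ proves \eqref{eq:Fbound}.
\end{proof}

By \eqref{eq:virial} and $\norm q^2\le\ip{S\varphi}{\varphi}$,
\[
  \norm g^2=p^2\norm\varphi^2+\norm q^2+2p\ip{S\varphi}{\varphi}
  \le F(g)-F(Tg)+2(1+p)\ip{S\varphi}{\varphi}.
\]
In view of \eqref{eq:energy}, the corrected energy
$V(g):=F(g)+\frac{1+p}{2p}\norm g^2$ therefore satisfies
\[
  \norm g^2\le V(g)-V(Tg)\qquad\forall g\in X.
\]
We apply this to $g,Tg,T^2g,\dots$ and add. The numbers $V(T^ng)$ are
bounded because $\norm T\le1$, so $\sum_n\norm{T^ng}^2$ converges. Then
$T^ng\to0$ and $V(T^ng)\to0$, and \eqref{eq:Fbound} yields
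\begin{equation}\label{eq:sum}
  \sum_{n=0}^\infty\norm{T^ng}^2\le M\norm g^2,\qquad
  M:=\frac p{4\theta_0}+\frac1{2\sqrt{\theta_0}}+\frac{1+p}{2p}>1 .
\end{equation}

The passage from summability to exponential decay is classical
\cite{datko}; we keep track of the constants. The sequence
$x_n:=\norm{T^ng}^2$ is nonincreasing, and $y_n:=\sum_{m\ge n}x_m\le Mx_n$
by \eqref{eq:sum} applied to $T^ng$. Hence
$y_{n+1}=y_n-x_n\le(1-1/M)y_n$, and $y_n\le M\exp(-n/M)x_0$. For
$n\ge j:=\lfloor M\rfloor$ we conclude that
\[
  Mx_n\le(j+1)x_n\le y_{n-j}\le M\exp(1-n/M)\,x_0 .
\]
For $n<j$ we use $x_n\le x_0$. In both cases
\begin{equation}\label{eq:explicit}
  \norm{T^n}^2\le\exp(1-n/M).
\end{equation}
Finally, $\theta_0\ge c\,\theta$ by Proposition~\ref{prop:theta}, and
$\delta\le\sqrt\theta\le1$. Thus $M\le C/\delta$, and part (i) follows from
\eqref{eq:T}, \eqref{eq:explicit} and
$\rho(T)=\lim_n\norm{T^n}^{1/n}$. \qed

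\begin{remark}[On the norm]
A prefactor in (i) cannot be avoided, since \eqref{eq:energy} shows that
$\norm T=1$ whenever $S$ is singular. However, the norm
$\norm g_*^2:=\norm g^2+M^{-1}\sum_{n\geq0}\norm{T^ng}^2$ satisfies
$\norm g^2\le\norm g_*^2\le2\norm g^2$, and every step is a contraction in
it:
\[
  \norm{Tg}_*^2\le\norm g_*^2-M^{-1}\norm g^2\le\Big(1-\frac1{2M}\Big)\norm g_*^2 .
\]
The error in the subdomains is controlled as well. By \eqref{eq:Sbounds} and
\eqref{eq:energy},
$(1-\nu)E(u^{(n)}-u_h,\varphi^{(n)})\le p^{-1}\norm{\Ropt\varphi^{(n)}}^2$.
\end{remark}

\subsection{Sharpness of the estimate}\label{sec:sharp}
The lower bounds need two facts about IPH, which are proved in
Appendix~\ref{app:modes}. Each interface face carries a mode on which $S$ is
of order one, and $S$ has few small eigenvalues on $X_+$. Let $n_\Gamma$ be
the number of faces in $\Gamma$.

\begin{lemma}\label{lem:modes}
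There are a constant $c_1>0$, a subspace $Y\subset X_-$ of dimension
$n_\Gamma$, and a subspace $U\subset X_+$ of dimension $N-n_\Gamma+1$, such
that
\begin{align}
  \ip{S\varphi}{\varphi}&\ge c_1\norm{\varphi_-}^2
  &&\forall\varphi\in X_+\oplus Y,\label{eq:Y}\\
  \ip{S\varphi}{\varphi}&\ge c_1k^{-2}\norm{\varphi}^2
  &&\forall\varphi\in U.\label{eq:U}
\end{align}
The constant $c_1$ has the same dependencies as $c$ and $C$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:main}(ii).}
Since $\norm T\le1$, we have $\norm{g-T^ng}\le n\norm{g-Tg}$. It therefore
suffices to find $g\ne0$ with $\norm{g-Tg}\le C\delta\norm g$. We make two
choices of $g=(p+S)\varphi$ and use \eqref{eq:pm}.

First, let $\varphi\in X_+$ attain $\theta$, so that
$(S\varphi)_+=\theta\varphi$. Then
\[
  \norm{g-Tg}=2\theta\norm\varphi\le\frac{2\theta}p\norm g .
\]
Second, take $0\ne\varphi_-\in Y$, and choose $\varphi_+\in X_+$ such that
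$\varphi=\varphi_++\varphi_-$ satisfies $(S\varphi)_+=0$. This is possible
because $\theta>0$. By \eqref{eq:Y},
\[
  c_1\norm{\varphi_-}^2\le\ip{S\varphi}{\varphi_-}
  \le\norm{S\varphi}\norm{\varphi_-}\le\norm g\norm{\varphi_-},
\]
and so $\norm{g-Tg}=2p\norm{\varphi_-}\le(2p/c_1)\norm g$. The better of the
two choices gives the claim. The estimate $n_*\asymp\delta^{-1}$ follows by
combining it with (i). \qed

\smallskip
Since $T$ is in general not normal, this argument does not bound $\rho(T)$.
For that we locate a real eigenvalue by an inertia count, as is done for
damped oscillators \cite{duffin}. For $\zeta>0$ define the self-adjoint
operator
\[
  \Lopt(\zeta)\varphi:=S\varphi-p\zeta\,\varphi_+-p\zeta^{-1}\varphi_- .
\]

\begin{lemma}\label{lem:inertia}
If $\Lopt(\zeta_0)$ is positive or negative semidefinite on a subspace of
dimension $N+1$, then $\rho(T)\ge1-2\zeta_0$.
\end{lemma}
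\begin{proof}
Let $\ell_1(\zeta)\le\dots\le\ell_{2N}(\zeta)$ be the eigenvalues of
$\Lopt(\zeta)$. For small $\zeta$, the operator is positive definite on
$X_+$ and negative definite on $X_-$, so $\ell_N<0<\ell_{N+1}$. By the
hypothesis and the min-max principle, $\ell_N(\zeta_0)\ge0$ or
$\ell_{N+1}(\zeta_0)\le0$. By continuity, $\Lopt(\zeta)\varphi=0$ for some
$\zeta\in(0,\zeta_0]$ and $\varphi\ne0$. This means that
$q_+=p\zeta\varphi_+$ and $\zeta q_-=p\varphi_-$ for $q=S\varphi$. Then
\eqref{eq:pm} gives $(I-T)g=\zeta(I+T)g$ for $g=(p+S)\varphi$. Hence $T$ has
the eigenvalue $(1-\zeta)/(1+\zeta)\ge1-2\zeta_0$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}(iii).}
Suppose first that $p^2\ge4\theta$, so that $\delta=\theta/p$. On the span
of $X_-$ and a minimizer for $\theta$ we have
\[
  \ip{S\varphi}{\varphi}\le2\theta\norm{\varphi_+}^2+2\norm{\varphi_-}^2 .
\]
The value $\zeta_0=2\theta/p$ satisfies $p\zeta_0=2\theta$ and
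$p/\zeta_0\ge2$. So $\Lopt(\zeta_0)$ is negative semidefinite on this space,
and Lemma~\ref{lem:inertia} gives $\rho(T)\ge1-4\delta$.

Now let $p^2<4\theta$, so that $p\le4\delta$. The space $U\oplus Y$ has
dimension $N+1$. For $\varphi$ in this space, Lemma~\ref{lem:modes} and
$S\le I$ give
\[
  c_1k^{-2}\norm{\varphi_+}^2\le\ip{S\varphi_+}{\varphi_+}
  \le2\ip{S\varphi}{\varphi}+2\norm{\varphi_-}^2
  \le(2+2/c_1)\ip{S\varphi}{\varphi}.
\]
Together with \eqref{eq:Y}, this shows that
\[
  \ip{S\varphi}{\varphi}\ge c_2\big(k^{-2}\norm{\varphi_+}^2+\norm{\varphi_-}^2\big)
  \qquad\forall\varphi\in U\oplus Y,
\]
where $c_2>0$ depends only on $c_1$. If $kp\le c_2$, then $\Lopt(p/c_2)$ is
positive semidefinite on $U\oplus Y$, and $\rho(T)\ge1-8\delta/c_2$. This is
always the case when $k^2\theta\le c_2^2/4$. If $kp>c_2$, then
$1-4k\delta/c_2<0\le\rho(T)$. Both assertions of (iii) follow. \qed

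\subsection{Dependence on the time-step}\label{sec:time}
\emph{Proof of Corollary~\ref{cor:osm}.}
We have $\delta\le\sqrt\theta$, with equality for $p=\sqrt\theta\in(0,1]$.
For a regular decomposition $\theta\asymp\Theta$, so $p=\sqrt\Theta$ gives
$\delta\asymp\sqrt\Theta$. Moreover, $k^2\theta\le Ch\sqrt{1+\eta}$ by
\eqref{eq:Theta}. All claims now follow from Theorem~\ref{thm:main}. \qed

\smallskip
Consider a regular decomposition with floating and non-floating subdomains.
Up to constants, \eqref{eq:old} is then the rate of Theorem~\ref{thm:main}
with $\theta$ replaced by $hk^{-2}\min\{\eta H,H^{-1}\}$, which never exceeds
$C\Theta$. The optimized iteration counts are shown in
Table~\ref{tab:compare}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Range of $\eta=\tau^{-1}$ & Upper bound from \eqref{eq:old} & Exact order\\
\hline
$\eta=0$ & none & $k(hH)^{-1/2}$\\
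$0<\eta\le1$ & $k(\eta hH)^{-1/2}$ & $k(hH)^{-1/2}$\\
$1\le\eta\le H^{-2}$ & $k(\eta hH)^{-1/2}$ & $k(\eta hH)^{-1/2}$\\
$H^{-2}\le\eta\le k^4h^{-2}$ & $k(H/h)^{1/2}$ & $kh^{-1/2}\eta^{-1/4}$\\
$\eta\ge k^4h^{-2}$ & $k(H/h)^{1/2}$ & $1$\\
\hline
\end{tabular}
\medskip
\caption{Order of $n_*$ with the best $\gamma$, for regular decompositions
with floating subdomains and $h\le H\le1$.}
\label{tab:compare}
\end{table}

We point out three consequences for regular decompositions.
\begin{itemize}
\item Large time-steps do no harm. The order obtained in
\cite[Corollary~3.5]{GH18} for $\tau\asymp1$ persists for all $\tau\geq1$ and
for the steady problem, however many layers of floating subdomains there
are.
\item For fixed $k$ and $H/h$, the optimized count stays bounded as $H\to0$
if and only if $\tau=O(H^2)$. The sufficient condition for weak scalability
in \cite{GH18} is thus also necessary.
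\item For $\gamma=1$ we have $\delta=\theta$. With $H$ and $k$ fixed, this
gives
\begin{equation}\label{eq:gammaone}
  1-\rho(T)\asymp n_*^{-1}\asymp\min\{1,h\sqrt{1+\eta}\}.
\end{equation}
For $\eta=h^{-1}$ the factor is $1-O(\sqrt h)$, and this order is exact.
\end{itemize}

\section{Comparison with numerical experiments}\label{sec:num}

We have not made new computations, but the theory can be tested against the
iteration counts in \cite[Tables~1 and~2]{GH18}. There the mesh size is
halved three times on a fixed decomposition. In Table~\ref{tab:num} we list
these counts with the growth factor per refinement that
Theorem~\ref{thm:main} predicts. The first three rows are for two subdomains
and $\gamma=1$, where \eqref{eq:gammaone} applies. The last row is for 110
subdomains, fixed $\eta$ and $\gamma=\frac12(1+\sqrt h)$, so that
$\delta\asymp\sqrt h$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
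\begin{tabular}{|l|c|c|c|}
\hline
Case & Iterations in \cite{GH18} & Observed growth & Predicted\\
\hline
$\eta\asymp1$ & 103, 214, 405, 820 & 2.08, 1.89, 2.02 & $2$\\
$\eta\asymp h^{-1}$ & 41, 60, 83, 115 & 1.46, 1.38, 1.39 & $\sqrt2$\\
$\eta\asymp h^{-2}$ & 16, 16, 15, 14 & 1.00, 0.94, 0.93 & $1$\\
110 subdomains & 1057, 1297, 1951, 2734 & 1.23, 1.50, 1.40 & $\sqrt2$\\
\hline
\end{tabular}
\medskip
\caption{Published iteration counts and predicted growth.}
\label{tab:num}
\end{table}

All four rows agree with the prediction. The second is the one that the
estimates of \cite{GH18} did not explain.

\section{Conclusion}

For $\frac12<\gamma\le1$ and any partition of a shape-regular mesh, the
worst-case iteration count of the OSM for IPH is determined, up to
constants, by $\gamma$ and the smallest eigenvalue of the scaled global
Schur complement. No coercivity of the local Schur complements is needed.
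For regular decompositions this gives the optimal parameter and the exact
order in $h$, $H$, $k$ and $\eta\geq0$. Our lower bound for the spectral
radius, unlike that for the iteration count, loses a factor $k$ when
$k^2\theta$ is not small, and we do not know whether this factor can be
removed. Variable diffusion coefficients and coarse corrections have not
been considered here.

\appendix

\section{Proof of the finite element estimates}\label{sec:app}

\subsection{Preliminaries}
The energy $E(u,\varphi)$ makes sense whenever $u$ is elementwise $H^1$ and
$\varphi_i\in L^2(\Gamma_i)$. We write $E(u,\varphi)=\sum_KE_K$, where $E_K$
collects the volume terms on $K$, the terms on
$\partial K\cap\partial\Omega_i$ for $K\in\Ti$, and half of the jump terms on
the other faces of $K$. Let $\bar u_K$ be the mean of $u$ on $K$, and put
\[
  \omega_e:=h_e^{-1}+\sqrt\eta,\qquad
  \kappa_e:=\min\{\mu_e,\omega_e\}\ge c\,h_e^{-1}.
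\]
For $z=u|_K-\bar u_K$ we have
$\norm z_K\le\min\{Ch_K\norm{\nabla u}_K,\norm u_K\}$. The multiplicative
trace inequality on a face $e$ of $K$ then gives
$\norm z_e^2\le C\norm z_K\norm{\nabla u}_K$, and hence
$\omega_e\norm z_e^2\le CE_K$. With the triangle inequality we obtain, for
$K\in\Ti$,
\begin{align}
  \kappa_e\norm{\varphi_i-\bar u_K}_e^2&\le CE_K
  &&\text{if }e\subset\partial K\cap\Gamma_i,\label{eq:A1}\\
  h_K^{d-2}\bar u_K^2&\le CE_K
  &&\text{if $K$ has a face on }\partial\Omega,\label{eq:A2}\\
  h_K^{d-2}|\bar u_K-\bar u_{K'}|^2&\le C(E_K+E_{K'})
  &&\text{if }K\cap K'\in\EPS_i^0.\label{eq:A3}
\end{align}

We also need a boundary layer polynomial. With the Legendre polynomials
$P_j$, define for $m\ge0$
\[
  r_m(t):=(m+1)^{-2}\sum_{j=0}^m(2j+1)P_j(1-2t),\qquad0\le t\le1 .
\]
Then $r_m(0)=1$, $|r_m|\le1$ and $\norm{r_m}_{(0,1)}=(m+1)^{-1}$. The Markov
inequalities in $L^\infty$ and $L^2$ (see \cite{schwab}) give
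\begin{equation}\label{eq:markov}
  |r_m'|\le2m^2,\qquad
  \norm{r_m'}_{(0,1)}\le Cm^2\norm{r_m}_{(0,1)}\le Cm .
\end{equation}

\subsection{Comparison of the eigenvalues}\label{app:compare}
The modulus of a trace in $X_-$ is single-valued, and taking moduli does not
increase the energy. This is the principle behind Kato's inequality
\cite{kato}. The modulus is not a polynomial, however, so we combine it with
a nodal averaging of the kind used in \cite{KP03}.

\begin{lemma}\label{lem:modulus}
Let $u$ be elementwise $H^1$, and let $\varphi_i\in L^2(\Gamma_i)$ satisfy
$|\varphi_i|=|\varphi_j|$ on every $\Gamma_{ij}$. Then there is a piecewise
linear $w\in H^1_0(\Omega)$ with
\[
  \norm w_\eta^2+\sum_{e\subset\Gamma}\kappa_e\norm{\,|\varphi|-w}_e^2
  \le CE(u,\varphi).
\]
\end{lemma}
\begin{proof}
For any two elements with a common face,
\begin{equation}\label{eq:A4}
  h_K^{d-2}\big||\bar u_K|-|\bar u_{K'}|\big|^2\le C(E_K+E_{K'}).
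\end{equation}
Inside a subdomain this follows from \eqref{eq:A3}. On $\Gamma_{ij}$ it
follows from \eqref{eq:A1} and the pointwise bound
$\big||\bar u_K|-|\bar u_{K'}|\big|
\le|\bar u_K-\varphi_i|+|\varphi_j-\bar u_{K'}|$.

At each interior vertex $x$ choose an element $K_x\ni x$ and set
$w(x)=|\bar u_{K_x}|$. At boundary vertices set $w(x)=0$. Let
$m_K:=\max_K\big|w-|\bar u_K|\big|$, and let $\widetilde E_K$ be the sum of
$E_{K'}$ over all $K'$ that meet $K$. The elements around a vertex are
bounded in number and have comparable diameters. As $\Omega$ is Lipschitz,
they are connected through faces, and at a boundary vertex one of them has a
face on $\partial\Omega$. Thus \eqref{eq:A4} and \eqref{eq:A2} give
$h_K^{d-2}m_K^2\le C\widetilde E_K$. Since
$|K'|\,\bar u_{K'}^2\le\norm u_{K'}^2$, we also have
$\eta h_K^dm_K^2+\eta\norm w_K^2\le C\widetilde E_K$. Consequently, for each
face $e$ of $K$,
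\[
  \norm{\nabla w}_K^2+\omega_e\norm{w-|\bar u_K|\,}_e^2
  \le C(h_K^{d-2}+\eta h_K^d)m_K^2\le C\widetilde E_K .
\]
Together with \eqref{eq:A1} and
$\big||\varphi|-|\bar u_K|\big|\le|\varphi_i-\bar u_K|$, summation over $K$
proves the lemma.
\end{proof}

\begin{lemma}\label{lem:bubble}
Let $\vartheta=\theta$ or $\vartheta=\min\{1,\theta_*\}$. Then
$2\vartheta\int_\Gamma\mu w^2\le\norm w_\eta^2$ for all
$w\in V_h\cap H^1_0(\Omega)$, and $\vartheta\mu_e\le C\kappa_e$ for all faces
$e\subset\Gamma$.
\end{lemma}
\begin{proof}
The first claim is clear for $\min\{1,\theta_*\}$. For $\theta$ it holds
because \eqref{eq:bi} gives $\sum_ib_i[w,w|_{\Gamma_i}]\le\norm w_\eta^2$.

Since $\vartheta\le1$, it remains to show that
$\vartheta\mu_e\le C\omega_e$. Let $m=\lfloor(\sqrt\eta\,h_e)^{1/2}\rfloor$,
so that $(m+1)^2\asymp h_e\omega_e$. If $m+d>k$, then
$\mu_e\le C(m+1)^2/h_e\le C\omega_e$ and we are done. Otherwise define
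$w=\beta_1\cdots\beta_d\,r_m(\beta_0)$ on each of the two elements that
contain $e$, and $w=0$ elsewhere. Here $\beta_0,\dots,\beta_d$ are the
barycentric coordinates, with $\beta_0=0$ on $e$. Then
$w\in V_h\cap H_0^1(\Omega)$ and $\norm w_e^2\ge ch_e^{d-1}$. By
\eqref{eq:markov},
\[
  \norm w_\eta^2\le Ch_e^{d}\Big(\frac{(m+1)^2}{h_e^2}+\frac{\eta}{(m+1)^2}\Big)
  \le Ch_e^{d-1}\omega_e .
\]
The first claim, applied to this $w$, gives the second.
\end{proof}

For either value of $\vartheta$, and for all $(u,\varphi)$ as in
Lemma~\ref{lem:modulus}, the two lemmas yield
\[
  \vartheta\int_\Gamma\mu|\varphi|^2
  \le2\vartheta\int_\Gamma\mu\big(|\varphi|-w\big)^2
  +2\vartheta\int_\Gamma\mu w^2\le CE(u,\varphi).
\]
We use this three times.
\begin{itemize}
\item With $\vartheta=\theta$, $\varphi\in X_-$ and $u=\Hopt\varphi$, it
gives $\theta_-\ge c\,\theta$ by \eqref{eq:Sbounds}.
\item With $\vartheta=\min\{1,\theta_*\}$, $\varphi\in X_+$ and
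$u=\Hopt\varphi$, it gives $\theta\ge c\min\{1,\theta_*\}$.
\item With $\vartheta=\theta$, $u\in H^1_0(\Omega)$ and $\varphi=u|_\Gamma$,
we have $E(u,\varphi)=\norm u_\eta^2$, and it gives $\theta\le C\theta_*$.
\end{itemize}
As $\theta\le1$, this proves the first part of Proposition~\ref{prop:theta}.

\subsection{Regular decompositions}\label{app:regular}
Here $\mu\asymp k^2/h$. With $s:=(1+\eta)^{-1/2}$, the estimate
\eqref{eq:Theta} therefore follows from
\begin{equation}\label{eq:sigma}
  \inf_{w\in H^1_0(\Omega),\ w|_\Gamma\ne0}\frac{\norm w_\eta^2}{\norm w_\Gamma^2}
  \asymp s^{-2}\min\{H,s\},
\end{equation}
which we now prove. The trace inequality on a ball, transported to
$\Omega_i$, reads
\[
  \norm w_{\partial\Omega_i}^2\le C\big(H^{-1}\norm w_{\Omega_i}^2
  +\norm w_{\Omega_i}\norm{\nabla w}_{\Omega_i}\big).
\]
By Friedrichs' inequality on $\Omega$ we have
$\norm w_\Omega\le Cs\norm w_\eta$. Summing over $i$ gives
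$\norm w_\Gamma^2\le C(s^2/H+s)\norm w_\eta^2$, which is the lower bound in
\eqref{eq:sigma}.

For the upper bound we first find a set $\Omega'\Subset\Omega$, depending
only on $\Omega$ and $L$, in which $\Gamma$ has surface measure at least
$c/H$. Fix a ball $B\Subset\Omega$ of radius $r$, and put $H_0=r/(4L)$. Every
subdomain has volume $\asymp H^d$, and we let $v_0>0$ be a lower bound for
this volume when $H>H_0$. Let $\Omega'\Subset\Omega$ be a connected Lipschitz
domain with $\overline B\subset\Omega'$ and
$|\Omega\setminus\Omega'|\le v_0/2$. If $H\le H_0$, then at least $cH^{-d}$
subdomains meet the concentric ball of radius $r/2$. They lie in
$\overline B$, and each has a boundary of measure at least $cH^{d-1}$. If
$H>H_0$, then both $\Omega'\cap\Omega_1$ and $\Omega'\setminus\Omega_1$ have
volume at least $v_0/2$, and the relative isoperimetric inequality in
$\Omega'$ gives $|\Gamma\cap\Omega'|\ge c\geq cH_0/H$. This proves the claim
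in both cases.

Now fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega'$, and let
\[
  w(x):=\chi(x)\max\{0,1-\dist(x,\Gamma)/s\}.
\]
The points of $\Omega_i$ within distance $s$ of $\partial\Omega_i$ fill a
volume of at most $CsH^{d-1}$, and $N_s\le CH^{-d}$. Hence
$\norm w_\eta^2\le Cs^{-2}\min\{1,s/H\}$, while $\norm w_\Gamma^2\ge c/H$.
This proves \eqref{eq:sigma} and completes the proof of
Proposition~\ref{prop:theta}.

\subsection{Proof of Lemma~\ref{lem:modes}}\label{app:modes}
\emph{The space $Y$.} Let $\hat e$ be the unit simplex of $\RE^{d-1}$, and let
\[
  |w|_{1/2}^2:=\int_{\hat e}\int_{\hat e}\frac{|w(x)-w(y)|^2}{|x-y|^{d}}\,dx\,dy .
\]
We claim that some $0\ne w\in\PO^k(\hat e)$ satisfies
$|w|_{1/2}^2\ge ck^2\norm w_{\hat e}^2$. For $k$ below any bound depending on
$d$ we take $w(x)=x_1$. For larger $k$ we take $w(x)=r_k(x_1)$, so that
$\norm w_{\hat e}\le k^{-1}$, and we put $\ell=(2k)^{-2}$. By
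\eqref{eq:markov}, $r_k\ge\frac12$ on $(0,\ell)$. By Chebyshev's inequality,
$|r_k|>\frac14$ on a set of measure at most $16k^{-2}=64\ell$. Hence
$J:=\{t\in(0,65\ell):|r_k(t)|\le\frac14\}$ has measure at least $\ell$.
Consider the pairs $x=(x_1,x')$, $y=(y_1,y')$ with
\[
  x_1\in(0,\ell),\quad y_1\in J,\quad x'\in\big(0,\tfrac1{2d}\big)^{d-2},\quad
  y'-x'\in(0,\ell)^{d-2},
\]
where $x'$ and $y'$ are absent if $d=2$. For large $k$ they lie in
$\hat e\times\hat e$. They fill a set of measure at least $c\ell^d$, on which
$|x-y|\le C\ell$ and $|w(x)-w(y)|\ge\frac14$. Thus $|w|_{1/2}^2\ge c$, and
the claim follows.

Let $\hat\psi$, with $\norm{\hat\psi}_{\hat e}=1$, be an eigenfunction for
the largest eigenvalue of $|\cdot|_{1/2}^2$ on $\PO^k(\hat e)$ with respect to
the $L^2$ inner product. Expansion in eigenfunctions shows that
\[
  ck^2\Big(\int_{\hat e}w\hat\psi\Big)^2\le|w|_{1/2}^2
  \qquad\forall w\in\PO^k(\hat e).
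\]
Transport $\hat\psi$ affinely to each face $e\subset\Gamma$, and let $\pi_e$
be the $L^2(e)$ projection onto its span. On the reference element, the
trace theorem and Poincar\'e's inequality bound $|\cdot|_{1/2}$ by the norm
of the gradient. After scaling, we obtain for both elements $K\supset e$
\[
  \mu_e\norm{\pi_ev}_e^2\le C\norm{\nabla v}_K^2\qquad\forall v\in\PO^k(K).
\]
For $\varphi\in X$, $u=\Hopt\varphi$ and $K\in\Ti$ this gives
\[
  \mu_e\norm{\pi_e\varphi_i}_e^2
  \le2\mu_e\norm{\varphi_i-u_i}_e^2+2\mu_e\norm{\pi_eu_i}_e^2\le CE_K .
\]
Let $\pi$ be the orthogonal projection in $X$ that applies $\pi_e$ on both
sides of every face $e$. It commutes with $\Pi$, and
$\norm{\pi\varphi}^2\le C\ip{S\varphi}{\varphi}$ by \eqref{eq:Sbounds}. The
space $Y:=\pi X_-$ has dimension $n_\Gamma$. For $\varphi\in X_+\oplus Y$ we
have $\norm{\varphi_-}=\norm{(\pi\varphi)_-}\le\norm{\pi\varphi}$, which
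proves \eqref{eq:Y}.

\emph{The space $U$.} Fix a face $e_0\subset\Gamma$. Let $U$ consist of all
$\varphi\in X_+$ with mean zero on every face of $\Gamma$ other than $e_0$.
Its dimension is $N-n_\Gamma+1$. Let $\varphi\in U$ and $u=\Hopt\varphi$. On
a face $e\ne e_0$ of $\Gamma$ with $e\subset\partial K$ we have
$\norm{\varphi-\bar u_K}_e^2=\norm\varphi_e^2+|e|\,\bar u_K^2$, so
\eqref{eq:A1} gives
\begin{equation}\label{eq:A5}
  h_e^{-1}\norm\varphi_e^2+h_K^{d-2}\bar u_K^2\le CE_K .
\end{equation}

To treat $e_0$, let $K_0\in\Ti$ contain it, and fix a $(d-2)$-dimensional
subsimplex $\Sigma$ of $e_0$. Every element containing $\Sigma$ has exactly
two faces that contain $\Sigma$. We leave $K_0$ through the one that is not
$e_0$, and keep turning around $\Sigma$ as long as the next face belongs to
$\EPS_i^0$. After a bounded number of steps, possibly none, we stop in an
element $K_m\in\Ti$ at a face that lies in $\Gamma$ or in $\partial\Omega$.
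This face is not $e_0$, because the second element at $e_0$ is not in $\Ti$.
Hence \eqref{eq:A5} or \eqref{eq:A2} applies to $K_m$. Using \eqref{eq:A3}
along the chain, we get $h_{K_0}^{d-2}\bar u_{K_0}^2\le CE(u,\varphi)$, and
then $h_{e_0}^{-1}\norm\varphi_{e_0}^2\le CE(u,\varphi)$ by \eqref{eq:A1}.
Summing over all faces, and using \eqref{eq:penalty} and \eqref{eq:Sbounds},
we arrive at
\[
  \norm\varphi^2\le Ck^2\sum_{e\subset\Gamma}h_e^{-1}\norm\varphi_e^2
  \le Ck^2\ip{S\varphi}{\varphi},
\]
which is \eqref{eq:U}. \qed

\end{document}
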